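\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{indentfirst}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\F}{\mathbb F}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}

\begin{document}

\title{The List Sizes of Linear Codes below the Minimum Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\centering\section*{Abstract}}
Let $\Lambda(\tau)$ be the largest number of codewords of a code that lie in one Hamming ball of radius $\tau$.
For a linear code of minimum distance $d$, an inequality of Roth and of Liu and Qin bounds $\Lambda(\tau)$ from below in terms of $d$.
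We ask which other constraints linearity places on $\Lambda$.
For every prime power $q$ and every $d$, we determine all sequences $\Lambda(0),\dots,\Lambda(d-1)$ that arise from $q$-ary linear codes of minimum distance $d$, with length and dimension left free.
There is one new family of constraints.
For $2\le t\le q-1$, it reads
\[
\Lambda\bigl(2\rho-\floor{\rho/t}\bigr)-1\ge t\,\bigl(\Lambda(\rho)-1\bigr),
\]
provided that the radius on the left is less than $d$.
Each of the fields $\F_2$, $\F_3$ and $\F_4$ has one further, exceptional constraint.
Apart from the trivial conditions, there are no others.
For list sizes less than $q$, we also solve the corresponding problem for average-radius list decoding.

\medskip
\noindent{\large\bf Keywords:~}\medskip list decoding, list size, linear codes, minimum distance

\noindent{\bf2010 Mathematics Subject Classification}: 94B05, 94B65.

\section{Introduction}
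The behaviour of a code under unique decoding is described by one number, its minimum distance.
List decoding, which goes back to Elias \cite{Elias}, needs a whole sequence of numbers.
For a code $C\subseteq\F_q^n$, let $\Lambda_C(\tau)$ be the largest number of codewords in a Hamming ball of radius $\tau$.
Then $C$ is $(\tau,L)$-list-decodable exactly when $\Lambda_C(\tau)\le L$.
Most known bounds concern one term of this sequence.
For example, the Singleton-type bounds of Shangguan and Tamo \cite{ST}, Roth \cite{Roth}, and Goldberg, Shangguan, and Tamo \cite{GST} compare one term with the length and the size of the code.

For linear codes, different terms are also tied to each other.
Liu and Qin \cite{LiuQin} showed that a $(\tau,L)$-list-decodable linear code with $L\le q-1$ has minimum distance
\begin{equation}\label{eq:LQ}
d\ge\tau+\floor{\frac{\tau}{L}}+1 .
\end{equation}
They deduced a Griesmer-type bound from this inequality.
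An equivalent inequality appears in Roth's proof of \cite[Theorem~3]{Roth}.
One can read \eqref{eq:LQ} as a comparison between list size $L$ and list size $1$.
It says that a linear code that is good for the former must be good for the latter.
Roth compared other list sizes in a special case.
He showed that, for a wide range of $L$, an MDS code that meets the average-radius Singleton-type bound for $L$ meets it for all smaller list sizes \cite[Theorem~11]{Roth}.

This leads to the question of the present paper.
Is \eqref{eq:LQ} the only relation that linearity imposes on the list sizes of a code?
If it is not, what is the complete set of relations?
The analogous question for the generalized Hamming weights of Wei \cite{Wei} has a simple answer.
Gorla, Lorenzo Garc\'ia, Mart\'inez-Pe\~nas, and Salizzoni showed that every increasing sequence of positive integers occurs over a suitable field \cite{GLMS}.
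To our knowledge, the question has not been considered for list sizes.

We answer it for all radii below the minimum distance, over every finite field.
We do not prescribe the length or the dimension.
Our range contains the range $L\le q-1$ of \eqref{eq:LQ}, because $\Lambda_C(d)\ge q$.
It also contains arbitrarily large lists over small fields.

The results are as follows.

\begin{enumerate}
\item Below the minimum distance, the list size of a linear code is forced to grow.
If $2\le t\le q-1$ and $\tau=2\rho-\floor{\rho/t}<d$, then
\[
\Lambda_C(\tau)-1\ge t\,\bigl(\Lambda_C(\rho)-1\bigr).
\]
For $q\in\{2,3,4\}$, there is one more law.
Three codewords within radius $\rho$ force $2q$ codewords within radius about $(7+q)\rho/6$, if this radius is less than $d$.
The exact rounding is given in Theorem~\ref{thm:necessary}.

\item These laws, \eqref{eq:LQ}, and the trivial conditions form a complete system.
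Every sequence $\Lambda(0),\dots,\Lambda(d-1)$ that obeys them belongs to an explicit $q$-ary linear code of minimum distance $d$ (Theorem~\ref{thm:main}).

\item We obtain the sharp analogue of \eqref{eq:LQ} for two list sizes $2\le\ell<L\le q-1$.
For $\rho\ge1$, all $(\tau,L)$-list-decodable $q$-ary linear codes are $(\rho,\ell)$-list-decodable if and only if
\[
\tau\ge2\rho-\floor{\frac{\rho}{\ceil{L/\ell}}} .
\]
We also determine all possible sequences of average list-decoding radii for the list sizes $1,\dots,q-1$ (Theorem~\ref{thm:average}).
\end{enumerate}

The proofs rest on one family of codes, the parity-check codes with repeated coordinates.
We show that these codes are extremal for our problem, and we compute their list sizes below the minimum distance exactly.
Several ingredients have earlier sources.
Splitting a support among the members of a list is the device behind the bounds in \cite{ST,Roth,LiuQin}.
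Repetition codes and parity-check codes serve as extremal examples in \cite{Roth,GST}.
Epelbaum, Leonov, and Mosheiff \cite{ELM} use lists made of scalar multiples of several codewords to prove lower bounds for random linear codes.
Our upper bounds use weighted averages of distances, as in Alon, Bukh, and Polyanskiy \cite{ABP} and Resch, Yuan, and Zhang \cite{RYZ}.
The exceptional fields arise from planar sets that are equidistributed in all but three directions.
Over prime fields, such sets were studied by Kiss and Somlai \cite{KS}.

In Section~2, we prove the inequalities.
In Section~3, we compute the list sizes of the repeated parity-check codes.
In Section~4, we construct codes with prescribed list sizes.
Section~5 contains closing remarks.

\section{Inequalities between list sizes}
Let $q$ be a prime power.
All linear codes below are nonzero, and all radii are nonnegative integers unless stated otherwise.
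We write $\wt$ for Hamming weight and $e_1,e_2,\dots$ for the unit vectors.

\begin{definition}[List size]
For $C\subseteq\F_q^n$, put
\[
\Lambda_C(\tau)=\max_{y\in\F_q^n}\bigl|\{c\in C:\wt(y-c)\le\tau\}\bigr| .
\]
\end{definition}

If $C$ is linear, then $\Lambda_C(\tau)$ is also the largest number of vectors of weight at most $\tau$ in one coset of $C$.
We begin with the known inequality \eqref{eq:LQ}, in the form that we need.

\begin{lemma}[\cite{Roth,LiuQin}]\label{lem:line}
Let $C$ be a linear code of minimum distance $d$, and let $\tau<d$. Then
\[
\Lambda_C(\tau)\ge\min\left\{q,\floor{\frac{d}{d-\tau}}\right\}.
\]
Equality holds for the repetition code of length $d$.
\end{lemma}

\begin{proof}
In the repetition code, distinct codewords agree with a center on disjoint sets of positions.
A codeword is in the ball when its set has at least $d-\tau$ elements.
Any such disjoint sets can be realized, so equality holds.
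In general, the multiples of a codeword of weight $d$ form a copy of the repetition code.
\end{proof}

\begin{definition}[Repeated parity-check code]
Let $m\ge2$ and $w\ge1$.
For $a\in\F_q^m$, let $\bar a\in\F_q^{mw}$ consist of $m$ blocks of length $w$, where every symbol in block $i$ is $a_i$.
Put
\[
P_{m,w}=\{\bar a: a_1+\dots+a_m=0\}.
\]
\end{definition}

This code has minimum distance $2w$.
For each $\sigma\in\F_q$, the vectors $\bar a$ with $\sum_i a_i=\sigma$ form one of its cosets.
We may count the points of a ball in any of these cosets.
Given a center $y$, let $n_i(b)$ be the number of symbols $b$ in block $i$ of $y$. Then
\begin{equation}\label{eq:dist}
\wt(y-\bar a)=\sum_{i=1}^m\bigl(w-n_i(a_i)\bigr).
\end{equation}

To describe the exceptional fields, we define
\[
s_2(w)=\floor{\frac w2},\qquad
s_3(w)=\floor{\frac w3},\qquad
s_4(w)=
\begin{cases}
\floor{w/6},& w\text{ even},\\
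\floor{(w-3)/6},& w\text{ odd}.
\end{cases}
\]
Thus $s_q(w)$ is $(5-q)w/6$ up to rounding.

\begin{lemma}\label{lem:lists}
\begin{enumerate}
\item[(i)] If $1\le t\le q-1$, then $\Lambda_{P_{m,w}}(2w-\floor{w/t})\ge1+(m-1)t$.
\item[(ii)] If $q\le4$ and $s_q(w)\ge1$, then $\Lambda_{P_{3,w}}(2w-s_q(w))\ge2q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose a set $T$ of $t$ nonzero symbols.
Let the first block of $y$ contain each of them at least $\floor{w/t}$ times, and let the other blocks be zero.
By \eqref{eq:dist}, the ball contains $\bar a$ for $a=0$ and for $a=\alpha(e_1-e_j)$ with $\alpha\in T$ and $2\le j\le m$.

(ii) Put $s=s_q(w)$.
First let $q\le3$.
Let each block of $y$ have $s$ ones and $w-s$ zeros, and use the coset $\sigma=2$.
The three vectors $a=e_i+e_j$ with $i<j$ give distance $2w-s$.
If $q=3$, the three vectors $2e_i$ give distance $w+2s\le2w-s$.
If $q=2$, the zero vector gives distance $3s\le2w-s$.

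Now let $q=4$.
Fix $\kappa\in\F_4\setminus\F_2$, put $K=\{0,\kappa\}$, and use the coset $\sigma=1$.
Consider the disjoint sets
\begin{equation}\label{eq:eight}
A'=\{a:a_1=0\},\qquad A''=\{a:a_2,a_3\in K\}
\end{equation}
in the plane $a_1+a_2+a_3=1$.
Each has four points.
Let $\pi\in\{0,1\}$ be the parity of $w$.
Choose $y$ with $n_i(0)=\ceil{w/2}$ and $n_i(\kappa)=\floor{w/2}$ for $i=2,3$, and with
\[
n_1(0)\ge\ceil{w/2}+s,\qquad n_1(1)\ge s+\pi,\qquad n_1(1+\kappa)\ge s .
\]
This is possible, since $3s+\pi\le\floor{w/2}$.
Every point of $A'$ has one of $a_2,a_3$ in $K$.
The points of $A''$ are $(1,0,0)$, $(1,\kappa,\kappa)$, $(1+\kappa,0,\kappa)$ and $(1+\kappa,\kappa,0)$.
Hence all eight points satisfy $\sum_i n_i(a_i)\ge w+s$.
By \eqref{eq:dist}, they give distance at most $2w-s$.
\end{proof}

The next lemma carries every such list into an arbitrary linear code.

\begin{lemma}\label{lem:transfer}
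Let $C$ be a linear code of minimum distance $d$.
If $\Lambda_C(\rho)\ge m\ge2$ and $3\rho/2\le\tau<d$, then
$\Lambda_C(\tau)\ge\Lambda_{P_{m,\rho}}(\tau)$.
\end{lemma}

\begin{proof}
Take distinct vectors $f_1,\dots,f_m$ of weight at most $\rho$ in one coset of $C$.
Then $\tau<d\le2\rho$.
Write $f_i=f_{i1}+\dots+f_{i\rho}$, where each $f_{ik}$ has weight at most $1$.
Define a linear map $\Phi$ on $\F_q^{m\rho}$ by
\[
\Phi(x)=\sum_{i,k}x_{ik}f_{ik}.
\]
This map does not increase weights.
Also, $\Phi(\bar a)=\sum_i a_if_i$ lies in $C$ when $\sum_i a_i=0$.
So $\Phi$ sends the codewords of $P_{m,\rho}$ in a ball of radius $\tau$ to codewords of $C$ in a ball of radius $\tau$.

Suppose that two distinct codewords $\bar a,\bar a'$ in the ball have the same image.
Their distance is less than $4\rho$, so $a-a'$ has weight $2$ or $3$.
Weight $2$ would make two of the $f_i$ equal.
Weight $3$ puts three of the $f_i$ on an affine line, whose direction is a nonzero codeword $c$.
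At each position of $\supp(c)$, these three vectors have distinct entries, so at least two are nonzero.
This gives $2d\le3\rho\le2\tau$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:necessary}
Let $C$ be a $q$-ary linear code of minimum distance $d$.
Then $\Lambda=\Lambda_C$ satisfies the following conditions for all $\rho,\tau\in\{0,\dots,d-1\}$.
\begin{enumerate}
\item[(A)] $\Lambda$ is nondecreasing, and $\Lambda(\tau)=1$ if $2\tau<d$.
\item[(B)] $\Lambda(\tau)\ge\min\{q,\floor{d/(d-\tau)}\}$.
\item[(C)] If $2\le t\le q-1$ and $\tau=2\rho-\floor{\rho/t}$, then $\Lambda(\tau)-1\ge t(\Lambda(\rho)-1)$.
\item[(D)] If $q\le4$, $\Lambda(\rho)\ge3$ and $\tau=2\rho-s_q(\rho)$, then $\Lambda(\tau)\ge2q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (A) is clear, and (B) is Lemma~\ref{lem:line}.
In (C) and (D), we have $\tau\ge3\rho/2$.
Condition (C) is trivial if $\Lambda(\rho)=1$.
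Otherwise, it follows from Lemma~\ref{lem:transfer} with $m=\Lambda(\rho)$ and Lemma~\ref{lem:lists}(i).
In (D), we have $\tau<d\le2\rho$, so $s_q(\rho)\ge1$.
Now apply Lemma~\ref{lem:transfer} with $m=3$ and Lemma~\ref{lem:lists}(ii).
\end{proof}

\begin{remark}
Condition (D) does not follow from the others.
The sequences
\[
(1,1,3,3),\qquad(1,1,1,3,3,5),\qquad(1,1,1,1,1,1,3,3,3,5,7,7)
\]
satisfy (A)--(C) but not (D), for $(q,d)=(2,4)$, $(3,6)$ and $(4,12)$, respectively.
\end{remark}

\section{The list sizes of repeated parity-check codes}
We now show that the lists of Lemma~\ref{lem:lists} are the largest possible when $m\ge3$.

\begin{theorem}\label{thm:parity}
Let $m\ge3$ and $1\le u\le w$.
If $m=3$, $q\le4$ and $u\le s_q(w)$, then $\Lambda_{P_{m,w}}(2w-u)=2q$.
In all other cases,
\[
\Lambda_{P_{m,w}}(2w-u)=1+(m-1)\min\left\{\floor{\frac wu},\,q-1\right\}.
\]
\end{theorem}

The following notation is used throughout this section.
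Put $t=\floor{w/u}$.
Fix a center $y$.
Let $A$ be the set of all $a\in\F_q^m$ with $\bar a\in P_{m,w}$ and $\wt(y-\bar a)\le2w-u$.
We assume that $N=|A|$ is positive.
For each $i$, let $z_i$ be a most frequent $i$-th entry among the members of $A$.
Subtract $z$ from the members of $A$ and $\bar z$ from $y$, and then multiply by a suitable nonzero scalar.
After this normalization, two things hold.
All members of $A$ have the same sum $\sigma\in\{0,1\}$.
In every coordinate, $0$ is a most frequent entry.
Put
\[
E=\sum_{a\in A}\bigl(2-\wt(a)\bigr).
\]

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] Let $\omega$ assign nonnegative masses to the members of $A$.
Suppose that, in each coordinate, no symbol carries more mass than $0$. Then
\[
u\sum_{a\in A}\omega(a)\le w\sum_{a\in A}\omega(a)\bigl(2-\wt(a)\bigr).
\]
In particular, $uN\le wE$, and so $E\ge1$.
\item[(ii)] Two members of $A$ differ in at most three coordinates.
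\item[(iii)] There are no three members of $A$ that take three distinct values in each of three coordinates.
\item[(iv)] For any three coordinates, at most $2q$ members of $A$ vanish outside them.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the hypothesis gives $\sum_a\omega(a)n_i(a_i)\le w\sum_{a:\,a_i=0}\omega(a)$ for each $i$.
By \eqref{eq:dist},
\[
(2w-u)\sum_a\omega(a)\ge\sum_a\omega(a)\wt(y-\bar a)\ge w\sum_a\omega(a)\wt(a).
\]
This proves (i).
Part (ii) holds because two points of the ball are at distance less than $4w$.
Three members as in (iii) would have total distance at least $2w$ from $y$ on each of three blocks.
But their total distance from $y$ is less than $6w$.

The members in (iv) lie in an affine plane with $q^2$ points.
This suffices for $q=2$.
For $q\ge3$, the plane has a direction whose three entries are all nonzero.
By (iii), each of the $q$ lines in that direction contains at most two members.
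\end{proof}

Since $E\ge1$, some member has weight less than $2$.
If $\sigma=0$, this member is $0$.
If $\sigma=1$, the members of weight less than $2$ are unit vectors, and we put $R=\{i:e_i\in A\}$.
In that case, a member of weight $2$ has no entry equal to $1$.

By Lemma~\ref{lem:basic}(ii), the supports of the members of weight $2$ intersect pairwise.
So either some coordinate lies in all these supports, or they are exactly the three pairs in a set of three coordinates.
We speak of the \emph{star case} and the \emph{triangle case}.
We call a member \emph{heavy} if its weight is at least $3$.

\begin{lemma}\label{lem:heavy}
Suppose that $A$ has a heavy member $b$.
Then $E\le2$, and one of the following holds.
\begin{enumerate}
\item[(a)] $\sigma=0$, $\wt(b)=3$, and $b$ is the only heavy member.
\item[(b)] $\sigma=1$, $\wt(b)=3$, and $R\subseteq\supp(b)$.
There are at most two heavy members, and they have the same support.
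\item[(c)] $\sigma=1$, $\wt(b)=4$, $|R|\in\{3,4\}$, and $b_i=1$ for all $i\in R$.
Moreover, $b$ is the only heavy member.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\sigma=0$, then $E\ge1$ forces (a), and $E=1$.
Let $\sigma=1$.
Compare a heavy member with each $e_i\in A$, using Lemma~\ref{lem:basic}(ii).
Either it has weight $3$ and its support contains $R$, or it has weight $4$ and equals $1$ on $R$.

Suppose that some heavy member has weight $4$.
Then $1\le E\le|R|-2$, so $|R|\in\{3,4\}$ and $E\le2$.
For $|R|=3$, a second heavy member would give $E\le0$.
For $|R|=4$, every heavy member equals $1$ on $R$ and $0$ elsewhere.
So (c) holds.

Otherwise, $|R|\le3$, and $E$ is $|R|$ minus the number of heavy members.
Thus $E\le2$, and there are at most two heavy members.
If there are two, then $|R|=3$, and both have support $R$.
\end{proof}

We first prove the part of the upper bound that does not depend on the field.

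\begin{proposition}\label{prop:t}
We have $N\le1+(m-1)t$.
\end{proposition}

\begin{proof}
If $E\le2$, then $N\le2w/u<2t+2$, and the claim follows because $m\ge3$.
So let $E\ge3$.
Then there are no heavy members, $\sigma=1$, and $|R|\ge3$.

Consider the star case, and let the common coordinate be $1$.
Every member other than $e_1$ has the form $\alpha e_1+(1-\alpha)e_h$ with $\alpha\ne1$ and $h\ge2$.
It suffices to show that at most $t$ values of $\alpha$ occur.
Put $x_h=w-n_h(0)$.
For a member of the above form, \eqref{eq:dist} gives
\begin{equation}\label{eq:star}
n_1(\alpha)\ge u-n_h(1-\alpha)+\sum_{i\ne1,h}x_i .
\end{equation}
Choose $j\ge2$ with $x_j$ as large as possible, and choose $l\in R\setminus\{1,j\}$.
Let $T'$ be the set of values $\alpha$ that occur with some $h\ne j$.
Let $T''$ be the set of the other values that occur.

For $\alpha\in T'$, inequality \eqref{eq:star} gives $n_1(\alpha)\ge u+x_j-x_h\ge u$.
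The member $e_l$ shows that $0\in T'$ and $n_1(0)\ge u+x_j-x_l$.
Hence
\[
\sum_{\alpha\in T'}n_1(\alpha)\ge|T'|u+(x_j-x_l),\qquad x_j-x_l\ge0 .
\]
For $\alpha\in T''$, we have $n_1(\alpha)\ge u+x_l-n_j(1-\alpha)$.
The numbers $n_j(1-\alpha)$ with $\alpha\ne1$ add up to $x_j$.
So, if $T''$ is nonempty, then
\[
\sum_{\alpha\in T''}n_1(\alpha)\ge|T''|u-(x_j-x_l).
\]
Whether or not $T''$ is empty, we get $w\ge(|T'|+|T''|)u$, as required.

Now consider the triangle case, on the coordinates $1,2,3$.
Let $k\ge3$ be the number of members of weight $2$.
Give each of them mass $2$.
Give mass $1$ to three of the unit vectors in $A$, and mass $0$ to all other members.
In every coordinate, the symbol $0$ has mass at least $4$.
The symbol $1$ has mass at most $1$.
Any other symbol occurs in at most two members, so it has mass at most $4$.
Lemma~\ref{lem:basic}(i) now gives $u(2k+3)\le3w$.
Since $k\ge3$, it follows that
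\[
t\ge1+\floor{2k/3}\ge1+k/2 .
\]
Therefore $N\le m+k\le m+2(t-1)\le1+(m-1)t$.
\end{proof}

It remains to bound $N$ in terms of $q$.
We treat $m\ge4$ and $m=3$ separately.

\begin{proposition}\label{prop:long}
If $m\ge4$, then $N\le1+(m-1)(q-1)$.
\end{proposition}

\begin{proof}
Put $N_0=1+(m-1)(q-1)$.
Note that $N_0\ge3q-2$, and that $N_0\ge2q+m-3$ when $q\ge3$.

First suppose that there is no heavy member.
In the star case, let the common coordinate be $1$.
Each member is then $\sigma e_1$ or $\alpha e_1+(\sigma-\alpha)e_h$ with $\alpha\ne\sigma$ and $h\ge2$.
So $N\le N_0$.
In the triangle case, every member that is not supported on the triangle is a unit vector.
Lemma~\ref{lem:basic}(iv) gives $N\le2q+m-3$, which suffices for $q\ge3$.
For $q=2$, members of weight $2$ require $\sigma=0$.
Then there are no unit vectors in $A$, and $N\le4\le N_0$.

Next suppose that case (c) of Lemma~\ref{lem:heavy} holds.
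We may assume that $b=(1,1,1,-2,0,\dots,0)$, so $q$ is odd.
A member of weight $2$ has no entry $1$, so it differs from $b$ in the first three coordinates.
It must agree with $b$ elsewhere.
Hence it equals $3e_i-2e_4$ for some $i\le3$.
In characteristic $3$, there is no such member, and $N\le5$.
Otherwise, $|R|=3$ and $N\le7$.
In both cases, $N\le3q-2$.

Finally, suppose that case (a) or (b) holds, with $\supp(b)=\{1,2,3\}$.
Call a member \emph{outer} if it is not supported on these coordinates.
By Lemma~\ref{lem:heavy}, an outer member has weight $2$.
By Lemma~\ref{lem:basic}(ii), it has the form
\[
b_ie_i+(\sigma-b_i)e_l,\qquad i\le3<l,\quad b_i\ne\sigma .
\]
If $q=2$, then $\sigma=1=b_i$, so there are no outer members and $N\le4\le N_0$.
Let $q\ge3$.
If all outer members use the same $i$, then $N\le2q+m-3\le N_0$.

Otherwise, we may assume that two outer members have supports $\{1,l\}$ and $\{2,l\}$.
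Any further member of weight $2$ has support $\{1,2\}$ or $\{3,l\}$, and these two supports do not both occur.
So there are at most $q+1$ members of weight $2$ if $\sigma=0$, and at most $q$ if $\sigma=1$.
For $\sigma=0$, we get $N\le q+3\le3q-2$.
For $\sigma=1$, we get $N\le q+5$, which is at most $3q-2$ when $q\ge4$.
The case $\sigma=1$, $q=3$ cannot arise.
It would give $b_1=b_2=2$, and hence $b_3=0$.
\end{proof}

\begin{proposition}\label{prop:plane}
Let $m=3$.
If $N=2q$, then $q\le4$ and $u\le s_q(w)$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:t} gives $2q\le2t+1$, so $u\le\floor{w/q}$.
This proves the claim for $q\le3$.
Let $q\ge4$.

Let $\Pi$ be the plane $a_1+a_2+a_3=\sigma$.
Along three of its $q+1$ directions, one coordinate is constant.
A line in any other direction contains at most two members of $A$, by Lemma~\ref{lem:basic}(iii).
Since $N=2q$, it contains exactly two.
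Let $g_i(b)$ be the number of members with $i$-th entry $b$.
Each $g_i$ takes values in $\{0,\dots,q\}$, has mean $2$, and is largest at $0$.
Counting members on the lines through a point $a\in\Pi$ gives
\begin{equation}\label{eq:G}
g_1(a_1)+g_2(a_2)+g_3(a_3)=
\begin{cases}
q+4,& a\in A,\\
4,& a\notin A.
\end{cases}
\end{equation}
The inequality $E\ge1$ says that
\begin{equation}\label{eq:max}
g_1(0)+g_2(0)+g_3(0)>2q .
\end{equation}

Apply \eqref{eq:G} to two points of $\Pi$ with one coordinate in common.
For $i\ne j$ and all $x,x',b\in\F_q$, we obtain
\[
g_i(x+b)-g_i(x)\equiv g_j(x'+b)-g_j(x')\pmod q .
\]
Hence there is an additive map $h:\F_q\to\mathbb Z/q\mathbb Z$ with $g_i(x)\equiv g_i(0)+h(x)$ for all $i$ and $x$.

Suppose that $h=0$.
Then each $g_i$ is constantly $2$ or takes only the values $0$ and $q$.
If one $g_i$ is of the second kind, then $A$ is a union of two parallel lines, and the other two functions are constantly $2$.
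So the left side of \eqref{eq:max} is at most $q+4\le2q$, a contradiction.

Thus the image of $h$ consists of the multiples of $q/p$, where $p$ is the characteristic.
Modulo $q$, each $g_i$ is equidistributed on a coset of this subgroup.
Its mean is therefore at least $q(p-1)/(2p)$.
Equality holds only if its values are $0,q/p,\dots,(p-1)q/p$.
Since the mean is $2$, we have $q\in\{4,5,8\}$, with equality for $q=5$ and $q=8$.

If $q=8$, then every $g_i(0)$ is $4$, which contradicts \eqref{eq:max}.
If $q=5$, then every $g_i$ is a bijection onto $\{0,\dots,4\}$.
By \eqref{eq:G}, the set $A$ has points where $(g_1,g_2,g_3)$ equals $(2,3,4)$, $(3,4,2)$ and $(4,2,3)$.
This contradicts Lemma~\ref{lem:basic}(iii).

Hence $q=4$.
Let $K=\{0,\kappa\}$ be the kernel of $h$.
There are two possibilities for each $g_i$.
Either $g_i$ is $3$ on $K$ and $1$ off $K$, or $g_i(0)=4$, $g_i(\kappa)=0$ and $g_i$ is $2$ off $K$.
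If $g_i$ is of the second type, then $A$ contains a full line, and so the other two functions have no zero.
Thus at most one function is of the second type.
The sum in \eqref{eq:G} is even, so exactly one is, say $g_1$.
Equation \eqref{eq:G} at the point $(0,0,\sigma)$ shows that $\sigma\notin K$.
So $\sigma=1$, and \eqref{eq:G} shows that $A=A'\cup A''$ as in \eqref{eq:eight}.

For $a\in A$, the integer $\xi(a)=\sum_i n_i(a_i)-w-u$ is nonnegative by \eqref{eq:dist}.
Give mass $1$ to the points of $A'$ and mass $2$ to the points of $A''$.
The total mass is $12$.
In the first coordinate, $\kappa$ has mass $0$ and the other symbols have mass $4$.
In the other two coordinates, symbols in $K$ have mass $5$ and symbols outside $K$ have mass $1$.
Therefore
\begin{equation}\label{eq:slack}
\sum_{a\in A'}\xi(a)+2\sum_{a\in A''}\xi(a)=2(w-6u)-4\nu,
\end{equation}
where $\nu=n_1(\kappa)+\sum_{b\notin K}(n_2(b)+n_3(b))$.
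It follows that $w\ge6u$.

Suppose that $w=6u+1$.
Then $\nu=0$, and both sides of \eqref{eq:slack} equal $2$.
Since $w$ is odd, the numbers $\eta_i=n_i(0)-n_i(\kappa)$ for $i=2,3$ are nonzero.
On the two points of $A'$ with $a_i\in K$, the values of $\xi$ differ by $|\eta_i|$.
So $A'$ contributes at least $2$ to \eqref{eq:slack}, and $\xi$ vanishes on $A''$.
Comparing points of $A''$ with the same first entry gives $\eta_2+\eta_3=0$ and $\eta_2-\eta_3=0$.
This is a contradiction.
Hence $w\ge6u+3$ when $w$ is odd, and $u\le s_4(w)$ in all cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
Put $t'=\min\{t,q-1\}$.
Then $\floor{w/t'}\ge u$, so Lemma~\ref{lem:lists} gives the lower bounds.
For $m\ge4$, Propositions~\ref{prop:t} and~\ref{prop:long} give the upper bound.
For $m=3$, Lemma~\ref{lem:basic}(iv) gives $N\le2q$.
Outside the exceptional case, Proposition~\ref{prop:plane} improves this to $N\le2q-1$.
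Together with Proposition~\ref{prop:t}, this completes the proof.
\end{proof}

\section{A construction of linear codes with prescribed list sizes}
We combine the codes of Section~3 by direct sums.

\begin{lemma}\label{lem:sum}
Let $C_1$ and $C_2$ have minimum distance at least $d$.
For every $\tau<d$,
\[
\Lambda_{C_1\oplus C_2}(\tau)=\max\{\Lambda_{C_1}(\tau),\Lambda_{C_2}(\tau)\}.
\]
\end{lemma}

\begin{proof}
Clearly the left side is at least the right side.
Two codewords in a ball of radius $\tau$ are at distance less than $2d$.
So they agree in one of the two components.
If any two elements of a set of pairs agree in a component, then one component is constant on the whole set.
Projecting onto the other component proves the reverse inequality.
\end{proof}

We can now answer the question from the introduction.

\begin{theorem}\label{thm:main}
Let $q$ be a prime power, let $d\ge1$, and let $\Lambda(0),\dots,\Lambda(d-1)$ be positive integers.
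There is a $q$-ary linear code $C$ of minimum distance $d$ with $\Lambda_C(\tau)=\Lambda(\tau)$ for all $\tau<d$ if and only if $\Lambda$ satisfies conditions (A)--(D) of Theorem~\ref{thm:necessary}.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:necessary} shows that the conditions are necessary.
Assume that they hold.
Let $C_0$ be the repetition code of length $d$, and put
\[
C=C_0\oplus\bigoplus_{\rho<d,\ \Lambda(\rho)\ge3}P_{\Lambda(\rho),\rho}.
\]
By (A), every $\rho$ in the sum satisfies $2\rho\ge d$.
Hence $C$ has minimum distance $d$.
Fix $\tau<d$.
By Lemma~\ref{lem:sum}, $\Lambda_C(\tau)$ is the largest list size of a summand at radius $\tau$.

If $\Lambda(\tau)\ge3$, then the summand with $\rho=\tau$ has list size $\Lambda(\tau)$, by Theorem~\ref{thm:parity} with $u=w$.
If $\Lambda(\tau)=2$, then $2\tau\ge d$, and $C_0$ has list size at least $2$.
Thus $\Lambda_C(\tau)\ge\Lambda(\tau)$.

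Conversely, $\Lambda_{C_0}(\tau)\le\Lambda(\tau)$ by Lemma~\ref{lem:line} and (B).
Consider a summand $P_{\Lambda(\rho),\rho}$.
If $\tau<\rho$, its list size is $1$.
Otherwise, put $u=2\rho-\tau$, so that $1\le u\le\rho$.
In the exceptional case of Theorem~\ref{thm:parity}, we have $2\rho-s_q(\rho)\le\tau$.
The list size is then $2q$, which is at most $\Lambda(\tau)$ by (A) and (D).
In the other cases, the list size is $1+(\Lambda(\rho)-1)t$ with $t=\min\{\floor{\rho/u},q-1\}$.
Here $2\rho-\floor{\rho/t}\le\tau$.
So the list size is at most $\Lambda(\tau)$, by (A) if $t=1$ and by (A) and (C) if $t\ge2$.
\end{proof}

For binary codes, the answer is especially short.

\begin{corollary}
A sequence of positive integers $\Lambda(0),\dots,\Lambda(d-1)$ arises from a binary linear code of minimum distance $d$ if and only if it has the following three properties.
It is nondecreasing.
It equals $1$ exactly when $2\tau<d$.
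It never takes the value $3$ at both $\rho$ and $\ceil{3\rho/2}$.
\end{corollary}

\begin{proof}
For $q=2$, condition (C) is empty, and $2\rho-s_2(\rho)=\ceil{3\rho/2}$.
\end{proof}

The next corollary is the counterpart of \eqref{eq:LQ} in which list size $1$ is replaced by list size $\ell$.

\begin{corollary}
Let $2\le\ell<L\le q-1$, let $t=\ceil{L/\ell}$, and let $\rho\ge1$.
Every $(\tau,L)$-list-decodable $q$-ary linear code is $(\rho,\ell)$-list-decodable if and only if $\tau\ge2\rho-\floor{\rho/t}$.
\end{corollary}

\begin{proof}
Suppose that the inequality holds and that $\Lambda_C(\tau)\le L$.
Since $L<q$, we have $\tau<d$.
Conditions (A) and (C) give $t(\Lambda_C(\rho)-1)\le L-1<t\ell$.
Hence $\Lambda_C(\rho)\le\ell$.

Suppose that the inequality fails, and take $C=P_{\ell+1,\rho}$.
Then $\Lambda_C(\rho)=\ell+1$.
If $\tau<\rho$, then $\Lambda_C(\tau)=1$.
Otherwise, $u=2\rho-\tau$ exceeds $\rho/t$.
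Proposition~\ref{prop:t} then gives $\Lambda_C(\tau)\le1+\ell(t-1)\le L$.
\end{proof}

\begin{remark}
The rate of the code in Theorem~\ref{thm:main} can be made arbitrarily close to $1$.
Indeed, by Lemma~\ref{lem:sum}, we may add any summand of minimum distance at least $2d-1$.
\end{remark}

\begin{remark}
The growth conditions are due to linearity.
Let $\Lambda$ be any nondecreasing sequence that equals $1$ exactly when $2\tau<d$.
For each $\rho<d$ with $\Lambda(\rho)\ge2$, take $\Lambda(\rho)$ vectors of weight $\rho$ with disjoint supports.
Take also two vectors at distance $d$.
Translate these clusters so that they are at mutual distance at least $2d$.
Their union is a code of minimum distance $d$ with list sizes $\Lambda$.
\end{remark}

We close with the same question for average-radius list decoding \cite{GN}.
For a linear code $C$ and $1\le L\le q-1$, let $D_L(C)$ be the least total weight of $L+1$ distinct vectors in one coset of $C$.
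For real $\tau$, the code is strongly $(\tau,L)$-list-decodable in the sense of \cite{Roth,LiuQin} exactly when $D_L(C)>(L+1)\tau$.
Split an integer $D$ into $m$ nonnegative integer parts that differ by at most $1$.
Let $b_j(D,m)$ be the sum of the $j$ smallest parts.
For any other splitting into $m$ integer parts, the $j$ smallest have sum at most $b_j(D,m)$.

\begin{theorem}\label{thm:average}
Let $D_1,\dots,D_{q-1}$ be positive integers.
There is a $q$-ary linear code $C$ with $D_L(C)=D_L$ for all $1\le L\le q-1$ if and only if
\begin{equation}\label{eq:avg}
D_\ell\le b_{\ell+1}(D_L,L+1)
\qquad\text{and}\qquad
D_L\le D_\ell+(L-\ell)\,b_2(D_\ell,\ell+1)
\end{equation}
for all $1\le\ell<L\le q-1$.
\end{theorem}

\begin{proof}
The first inequality is necessary, since we may keep the $\ell+1$ lightest vectors of an optimal list of size $L+1$.
For the second, take an optimal list of size $\ell+1$ and the affine line through its two lightest vectors.
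All points of the line lie in the same coset and have weight at most $b_2(D_\ell,\ell+1)$.
At least $q-\ell-1\ge L-\ell$ of them are new.

Now assume \eqref{eq:avg}, and put $d=D_1$.
Then $D_L\le Ld$ for all $L$.
For each $\ell$, split $D_\ell$ into parts $w_1\le\dots\le w_{\ell+1}$ that differ by at most $1$.
By \eqref{eq:avg}, $w_1+w_2\ge d$.
Hence $w_1\ge(d-1)/2$ and $w_2\ge d/2$.
Let $C_\ell$ consist of the vectors in $\F_q^{\ell+1}$ with sum zero, where the $i$-th entry is repeated $w_i$ times.
Its minimum distance is $w_1+w_2$.
Put $C=\bigoplus_\ell C_\ell$.
The repeated unit vectors show that $D_L(C)\le D_L(C_L)\le D_L$.

The total distance to a set of codewords is minimized by choosing a most frequent symbol in each block.
So, for the lower bound, we need only consider cosets whose vectors are constant on blocks.
Such a coset is specified by one sum $\sigma_\ell\in\F_q$ for each summand.
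Within a summand with $\sigma_\ell\ne0$, the multiples of the unit vectors have weights $w_1,\dots,w_{\ell+1}$.
All other vectors there have weight at least $w_1+w_2$, and $w_1+w_2\ge w_{\ell+1}$.

Suppose that the number of nonzero sums is not $1$.
Then every vector of the coset, with at most one exception, has weight at least $d-\frac12$, and hence at least $d$.
So any $L+1$ of them have total weight at least $Ld\ge D_L$.
The same holds if $\sigma_\ell$ is the only nonzero sum and $w_1\ge d$ in that summand.

In the remaining case, $\sigma_\ell$ is the only nonzero sum, and $w_2\le w_1+1\le d$.
A vector that is nonzero in another summand has weight at least $w_1+d\ge w_1+w_2$.
Thus the coset has $\ell+1$ vectors of weights $w_1,\dots,w_{\ell+1}$, and all others have weight at least $w_1+w_2$.
Any $L+1$ vectors therefore have total weight at least $b_{L+1}(D_\ell,\ell+1)$ if $L\le\ell$.
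They have total weight at least $D_\ell+(L-\ell)(w_1+w_2)$ if $L>\ell$.
By \eqref{eq:avg}, this is at least $D_L$ in both cases.
\end{proof}

\section{Conclusion}
We determined which list sizes a linear code can have at radii below its minimum distance, with no restriction on length or dimension.
The inequality of Roth and of Liu and Qin is one of the defining conditions.
The new conditions are a growth law and three exceptional laws, one for each of $\F_2$, $\F_3$ and $\F_4$.
All of them come from repeated parity-check codes.
Direct sums of these codes with a repetition code realize every admissible sequence.

Two extensions remain open.
The first is to prescribe the relative distance as well, which brings in the Johnson bound.
The second is to pass beyond the minimum distance.
There the growth law fails, as a repetition code shows, and the generalized Hamming weight obstruction of \cite{LiuQin} gives further conditions.

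\end{document}
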